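# The Convex Information Bottleneck Lagrangian Determines the Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) seeks a representation $T$ of $X$ that is maximally informative about $Y$ under a budget $I(X;T)\le r$. The convex IB Lagrangian $I(T;Y)-\beta_u u(I(X;T))$, with $u$ increasing and strictly convex, is known to select one point of the IB curve. Very different representations can share that point. For finitely many labels, we show that (i) for every input law and a generic channel, the Lagrangian selects exactly one *representation*, for all $u$ and all multipliers at once; (ii) this representation moves continuously through the optimal representations as the multiplier varies, and is stable under estimation and optimization errors; and (iii) neither strict convexity nor genericity can be dropped. On finite alphabets, the exceptional channels form a closed null set that does not depend on the input law. As a consequence, the unicity and injectivity conjecture of Charvin, Catenacci Volpi and Polani holds for almost every channel.

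## 1 Introduction

Consider a label $Y\in\{1,\dots,m\}$ and an observation $X$ with $I(X;Y)>0$. A *representation* is a random variable $T$ such that $Y\leftrightarrow X\leftrightarrow T$, and $\Delta$ denotes the set of representations. All spaces are standard Borel and logarithms are natural. The information bottleneck (Tishby et al., 1999; see also Witsenhausen and Wyner, 1975) ranks representations as follows.

**Definition 1 (IB curve and optimal representations).** The IB curve is the graph of
$$F(r)=\sup\{I(T;Y):T\in\Delta,\ I(X;T)\le r\},\qquad r\ge0 .$$
Put $r_{\max}=\inf\{r:F(r)=I(X;Y)\}\in(0,\infty]$. A representation is *optimal at level $r$* if $I(X;T)=r$ and $I(T;Y)=F(r)$.

**Definition 2 (Convex IB Lagrangian).** For an increasing, strictly convex $u:[0,\infty)\to\mathbb R$, with $u(\infty)=\infty$, let
$$\mathcal L_{\mathrm{IB},u}(T;\beta_u)=I(T;Y)-\beta_u\,u(I(X;T)).$$
The same formula with $u(r)=r$ gives the ordinary IB Lagrangian $\mathcal L_{\mathrm{IB}}(T;\beta)$.

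The ordinary Lagrangian cannot separate the points of a linear piece of the curve. Kolchinsky et al. (2019) observed this for deterministic labels and proposed $u(r)=r^2$. Rodríguez Gálvez, Thobaben and Skoglund (2020) then proved the following.

**Theorem 1 (Exploration of the IB curve; Rodríguez Gálvez et al., 2020).** *Let $u$ be increasing, strictly convex and differentiable. Each point $(r,F(r))$ at which $F$ has a positive derivative is reached by maximizing $\mathcal L_{\mathrm{IB},u}$ for exactly one multiplier. That multiplier decreases strictly with $r$.*

Later, Pan et al. (2021) gave an objective that reaches the corner of the deterministic curve without tuning. Benger et al. (2023) showed that linear pieces also occur for distributions of full support.

Theorem 1 determines the two numbers $I(X;T)$ and $I(T;Y)$, but leaves open what $T$ encodes. Less is known about this question. For binary $X$, Tang and Chen (2026) prove that two symbols always suffice. Agmon (2023) describes discontinuous bifurcations of optimal encoders, and argues for piecewise analyticity on the basis of a non-singularity conjecture. Charvin et al. (2023) conjecture that, on finite alphabets, a strictly concave curve forces the optimal representations to be unique and to have linearly independent posteriors $p_{X|T=t}$.

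The closest general result that we know comes from mixture models. Wang (2026) proves that the Gaussian nonparametric maximum likelihood estimator is unique for almost every dataset. Its IB counterpart would concern $\mathcal L_{\mathrm{IB}}$ at one fixed multiplier. Exploring the curve requires all multipliers at once, and then generic uniqueness is false for $\mathcal L_{\mathrm{IB}}$ (Theorem 3).

This article makes three contributions.

1. For generic channels, we strengthen Theorem 1 from points to representations. The multiplier parametrizes the optimal representations homeomorphically, and approximate maximizers converge to them (Theorem 2). No differentiability of $F$ is assumed.
2. We prove the conjecture of Charvin et al. for almost every channel. Its uniqueness part holds there without strict concavity (Corollary 1).
3. We show that strict convexity of $u$ is necessary even for generic pairs, and that some channels of full support must be excluded (Theorem 3 and Proposition 6).

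Section 2 explains how representations are compared, and Section 3 collects facts about the ordinary Lagrangian. Section 4 states the main theorem, Section 5 examines its hypotheses, and Section 6 concludes. The proofs are in Appendices A–H.

## 2 Representations and their decoders

### 2.1 Equivalent representations

Let $S$ be the simplex of distributions on $\{1,\dots,m\}$, and let $S^\circ$ be its relative interior. Write $w_x=p_{Y|X=x}\in S$, and let $\pi$ be the law of $w_X$. The *decoder* of $T$ is the random vector
$$V_T=\mathbb E[w_X\mid T]=p_{Y|T}(\cdot\mid T).$$
We write $\mu_T$ for the law of $V_T$ and $\gamma_T$ for the law of $(w_X,V_T)$.

**Definition 3 (Equivalence).** Two representations are equivalent if the encoder $p_{T|X}$ of each is the encoder of the other followed by a channel that does not see $X$.

Relabelling symbols, or splitting one at random, gives an equivalent representation. Uniqueness is always meant up to equivalence. By the equality case of the data processing inequality, equivalent representations have the same $\gamma_T$. Convergence of representations means weak convergence of $\gamma_T$.

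**Proposition 1 (Basic properties of the IB curve).** *The function $F$ is concave, non-decreasing and $1$-Lipschitz. It is strictly increasing below $r_{\max}$. An optimal representation exists at every finite level $r\le r_{\max}$.*

These facts are standard. Appendix A proves them for general $X$.

### 2.2 Why is a point of the curve not enough?

Suppose that $Y$ is a uniformly distributed digit determined by $X$. The parity of $Y$ and the indicator of $Y\ge5$ are both optimal at level $\log 2$, although they encode different features. No function of $I(X;T)$ and $I(T;Y)$ can distinguish them.

Concavity does not exclude such ties in other scenarios either. The convex IB Lagrangian is strictly concave along the curve, but $I(T;Y)$ is convex in the encoder. Uniqueness of the representation therefore needs a separate argument.

## 3 The Information Bottleneck in positive scenarios

Call $(X,Y)$ *positive* if $w_X\in S^\circ$ almost surely. For $N>0$, $w\in S$ and $v\in S^\circ$, put
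$$K_N(w,v)=e^{-ND(w\|v)}=e^{NH(w)}v^{Nw},\qquad\text{where } v^{Nw}=\prod_y v(y)^{Nw(y)}.$$

**Proposition 2 (All maximizers share one partition function).** *Let $(X,Y)$ be positive, $\beta>0$ and $N=1/\beta$. There is a positive function $Z$ such that every maximizer $T$ of $\mathcal L_{\mathrm{IB}}(\cdot\,;\beta)$ is equivalent to $V_T$, has $\mu_T(S^\circ)=1$, and satisfies*
$$P(V_T\in dv\mid X=x)=\frac{K_N(w_x,v)}{Z(w_x)}\,\mu_T(dv)\quad\text{for almost every }x. \tag{1}$$
*In particular, $\mu_T$ determines $T$.*

Equation (1) is the self-consistent equation of Tishby et al. (1999), in the rate–distortion form of Harremoës and Tishby (2007). That $Z$ does not depend on $T$ follows from the convexity argument used for mixtures by Lindsay (1983). Appendix B contains the proof.

**Proposition 3 (The IB curve has no corners in positive scenarios).** *If $(X,Y)$ is positive, then $F$ is continuously differentiable on $(0,\infty)$. Moreover, $F'>0$ on $(0,r_{\max})$ and $F'(r)\to0$ as $r\to r_{\max}$.*

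Gilad-Bachrach et al. (2003) study the slope of the curve on finite alphabets. Appendix C proves the version that we need.

## 4 The Convex IB Lagrangian in regular scenarios

### 4.1 Exploring the optimal representations

**Theorem 2 (The convex IB Lagrangian determines the representation).** *For all $n,m\ge2$ there is a relatively closed set $E_{n,m}\subset(S^\circ)^n$ of Lebesgue measure zero with the following property. Let $(X,Y)$ be a positive pair satisfying one of two conditions:*

- **(D)** *$\pi=\sum_{i=1}^n p_i\delta_{w_i}$, with all $p_i>0$ and $(w_1,\dots,w_n)\notin E_{n,m}$;*
- **(C)** *no non-zero real-analytic function on $S^\circ$ vanishes $\pi$-almost everywhere.*

*Then each level $r\in[0,r_{\max})$ has **exactly one optimal representation** $T_r$. Moreover, the following statements hold for every increasing, strictly convex $u$.*

1. ***Uniqueness.*** *For every $\beta_u>0$, the Lagrangian $\mathcal L_{\mathrm{IB},u}(\cdot\,;\beta_u)$ has exactly one maximizer in $\Delta$. It is $T_r$ for some $r=r(\beta_u)<r_{\max}$.*
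2. ***Exploration.*** *Every $T_r$ with $0<r<r_{\max}$ arises in this way. If $u$ is differentiable, its only multiplier is $F'(r)/u'(r)$. In that case $\beta_u\mapsto T_{r(\beta_u)}$ is a homeomorphism from $(0,\beta_{u,\max})$ onto $\{T_r:0<r<r_{\max}\}$, where $\beta_{u,\max}=\lim_{r\downarrow0}F'(r)/u'(r)\in(0,\infty]$.*
3. ***Stability.*** *Let $(X_j,Y_j)$ be arbitrary pairs on the same label set whose laws $\pi_j$ converge weakly to $\pi$. Let $\beta_j\to\beta_u>0$, and let $T^{(j)}$ maximize $\mathcal L_{\mathrm{IB},u}(\cdot\,;\beta_j)$ for the $j$-th pair up to an error tending to zero. Then, with $r=r(\beta_u)$,*
$$\gamma_{T^{(j)}}\to\gamma_{T_r},\qquad I(X_j;T^{(j)})\to r,\qquad I(X_j;T^{(j)}\mid V_{T^{(j)}})\to0 .$$

The proof is in Appendix D. We call the pairs covered by the theorem *regular*. A single null set serves all input laws, all functions $u$ and all multipliers.

Case (D) is the main one. It includes every deterministic scenario after its labels pass through almost any noise matrix. Case (C) rests on the classical transform argument for identifying mixtures (Teicher, 1961). It holds whenever $\pi$ has a non-zero absolutely continuous part. Gaussian classes with a common non-singular covariance and affinely independent means are an example.

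Together, the two cases cover a generic channel for every input law.

**Proposition 4 (Regular pairs are generic).** *Fix any law of $X$ other than a point mass. In the complete metric space of channels $x\mapsto w_x$, with distance $\mathbb E\|w_X-w'_X\|_1$, the channels that give regular pairs contain a dense $G_\delta$ set.*

We can also describe the path $r\mapsto T_r$.

**Proposition 5 (Shape of the optimal representations).** *Under (D), the following hold for $0<r<r_{\max}$.*

1. *The decoder $V_{T_r}$ takes at most $n+1$ values.*
2. *Unless $F$ is affine near $r$, the conditional laws of $w_X$ given these values are linearly independent. There are then at most $n$ of them.*
3. *Outside finitely many levels, these values and their probabilities are real-analytic in $r$.*

*Under (C), $F$ is strictly concave below $r_{\max}$.*

Appendices E and F prove these propositions. The classical bound of Witsenhausen and Wyner (1975) says that *some* optimal representation has at most $n+1$ symbols. Here *every* optimal representation reduces to the same one.

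**Corollary 1 (Unicity and injectivity for almost every channel).** *On finite alphabets, for almost every channel and every input law of full support, the optimal representation is unique at every level $r\in[0,r_{\max}]$. If the curve is strictly concave on this interval, the distinct posteriors $p_{X|T=t}$ are also linearly independent.*

Only the endpoints remain to be checked. At $r=0$ the representation is equivalent to a constant. At $r=r_{\max}$ we have $V_T=w_X$, and the rows of the channel are distinct, so $T$ is equivalent to $X$.

### 4.2 Aiming for a specific representation

The multiplier in Theorem 2 depends on the slope of the curve. When only one level is wanted, the exact penalty method (Zangwill, 1967) removes this dependence.

**Corollary 2 (One optimization for an unknown curve).** *For a regular pair, $0<r<r_{\max}$ and any $\beta>1$, the only maximizer of $I(T;Y)-\beta\max\{0,I(X;T)-r\}$ is $T_r$.*

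Indeed, by Proposition 1, the function $s\mapsto F(s)-\beta\max\{0,s-r\}$ increases strictly up to $r$ and decreases strictly afterwards.

## 5 Supporting examples

One might expect linear pieces to vanish under a generic perturbation, which would make $u$ unnecessary. On finite alphabets they can persist, over any prescribed range of levels.

**Theorem 3 (Strict convexity is necessary for generic pairs).**

1. *For all $0<a<b$ there are an integer $n$ and a non-empty open set of joint distributions on $n\times n$ letters, all regular, whose IB curves are affine with positive slope on $[a,b]$.*
2. *Let $u:[0,\infty)\to\mathbb R$ be continuous and not strictly convex. Then, throughout one such open set, some $T_r$ with $0<r<r_{\max}$ is not the unique maximizer of $\mathcal L_{\mathrm{IB},u}(\cdot\,;\beta_u)$ for any $\beta_u>0$.*

On these open sets, the maximizer of the ordinary Lagrangian jumps across $(a,b)$. The maximizer of every convex IB Lagrangian crosses this interval continuously.

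Positivity alone is also insufficient for Theorem 2.

**Proposition 6 (Exceptional channels exist).** *There is a joint distribution of full support on $9\times9$ letters for which every convex IB Lagrangian has inequivalent maximizers at some multiplier.*

Both results build on the solution of the Hamming channel by Benger et al. (2023). They are proved in Appendices G and H.

## 6 Conclusion

The convex IB Lagrangian was introduced to reach every point of the IB curve. We have shown that, for generic channels, it also (i) determines the representation at each point and (ii) moves through these representations continuously and stably. In addition, (iii) strict convexity is exactly the condition on an increasing continuous $u$ that guarantees this.

The results have limits. They assume finitely many labels, and they give no practical test for membership in $E_{n,m}$. They do not cover an infinitely supported $\pi$ carried by the zero set of a non-zero analytic function. They do not decide the conjecture of Charvin et al. for exceptional channels. Finally, they describe the maximizer without computing it, and the general problem is NP-hard (Bruno and Vaccaro, 2026).

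## A Proof of Proposition 1

Let $\Gamma$ be the set of laws of pairs $(w,V)\in S\times S$ with $\mathbb E[w\mid V]=V$. This condition says that $\mathbb E[(w-V)\phi(V)]=0$ for all continuous $\phi$, so $\Gamma$ is weakly compact. For $\gamma\in\Gamma$, put
$$R(\gamma)=I(w;V),\qquad J(\gamma)=H(\mathbb EV)-\mathbb E\,H(V),$$
where $H(v)$ is the entropy of the probability vector $v$. The function $J$ is continuous. The function $R$ is lower semicontinuous, because relative entropy is.

Every representation gives an element $\gamma_T\in\Gamma$ with first marginal $\pi$, and
$$R(\gamma_T)\le I(X;V_T)\le I(X;T),\qquad J(\gamma_T)=I(T;Y). \tag{2}$$
Conversely, let $\gamma\in\Gamma$ have first marginal $\pi$, and draw $T$ from $\gamma(\cdot\mid w_X)$. Then $V_T=T$, and hence
$$\gamma_T=\gamma,\qquad I(X;T)=R(\gamma),\qquad I(T;Y)=J(\gamma). \tag{3}$$
By compactness, the supremum defining $F(r)$ is attained.

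Clearly $F$ is non-decreasing. Time sharing makes it concave, and data processing gives $0\le F(r)\le r$. It is therefore $1$-Lipschitz. Quantizing $w_X$ ever more finely shows that $F(r)\to I(X;Y)$ as $r\to\infty$.

A concave non-decreasing function that is constant on an interval stays constant afterwards. Thus $F$ increases strictly below $r_{\max}$. For $r\le r_{\max}$, a representation attaining $F(r)$ must then have $I(X;T)=r$. ∎

## B Proof of Proposition 2

Positivity gives $V_T=\mathbb E[w_X\mid T]\in S^\circ$ almost surely. Since $I(X;Y)-I(T;Y)=\mathbb E D(w_X\|V_T)$, maximizing $\mathcal L_{\mathrm{IB}}$ amounts to minimizing
$$\mathcal C(T)=I(X;T)+N\,\mathbb E D(w_X\|V_T).$$

For a probability measure $\mu$ on $S^\circ$, define
$$Z_\mu(w)=\int K_N(w,v)\,\mu(dv),\qquad G(\mu)=-\mathbb E\log Z_\mu(w_X),\qquad Q_\mu(dv\mid x)=\frac{K_N(w_x,v)}{Z_\mu(w_x)}\,\mu(dv).$$
We have $(\min_y v(y))^N\le K_N(w,v)\le1$. Hence $Z_\mu$ is continuous and bounded away from zero on $S$, and $G(\mu)$ is finite.

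Let $Q$ be any kernel from $X$ to $S^\circ$, with output $V$. Expanding $\log(dQ/dQ_\mu)$ gives
$$\mathbb E D\big(Q(\cdot|X)\,\|\,\mu\big)+N\,\mathbb E D(w_X\|V)=G(\mu)+\mathbb E D\big(Q(\cdot|X)\,\|\,Q_\mu(\cdot|X)\big). \tag{4}$$

First take $Q=Q_\mu$ and $T=V$. The first term of (4) is at least $I(X;T)$. Also,
$$\mathbb E D(w_X\|V)=\mathbb E D(w_X\|V_T)+\mathbb E D(V_T\|V).$$
Therefore $\inf\mathcal C\le G(\mu)$ for every $\mu$.

Now let $T$ minimize $\mathcal C$. Take $\mu=\mu_T$, and let $Q$ be the conditional law of $V_T$ given $X$. The chain rule and (4) give
$$\mathcal C(T)=G(\mu_T)+I(X;T\mid V_T)+\mathbb E D\big(Q(\cdot|X)\,\|\,Q_{\mu_T}(\cdot|X)\big).$$
The last two terms must vanish, and $\mu_T$ must minimize $G$. Thus $T$ is equivalent to $V_T$, and (1) holds with $Z=Z_{\mu_T}$.

Finally, $Z_\mu$ is linear in $\mu$ and $-\log$ is strictly convex. So all minimizers of $G$ have the same $Z_\mu$, $\pi$-almost everywhere. ∎

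## C Proof of Proposition 3

Suppose that $F$ is not differentiable at $r>0$. Then $r\le r_{\max}$, and $F$ has two distinct positive supergradients $1/N$ and $1/N'$ at $r$. A representation $T$ that is optimal at level $r$ maximizes the ordinary Lagrangian for both.

Let $Z$ and $Z'$ be the corresponding functions from Proposition 2. By (1),
$$\frac{K_N(w,v)}{Z(w)}=\frac{K_{N'}(w,v)}{Z'(w)}\qquad(\pi\otimes\mu_T)\text{-almost everywhere}.$$
Thus $D(w\|v)$ is almost everywhere a function of $w$ alone. So is the density in (1), which must then equal $1$. This gives $r=I(X;V_T)=0$, a contradiction.

A differentiable concave function is continuously differentiable. Proposition 1 and concavity give $F'>0$ below $r_{\max}$. If $r_{\max}<\infty$, then $F'(r_{\max})=0$. Otherwise $F'\to0$ because $F$ is concave and bounded. ∎

## D Proof of Theorem 2

### D.1 The exceptional set

Let $W=(w_1,\dots,w_n)\in(S^\circ)^n$, $N>0$ and $c\in(0,\infty)^n$. For $v\in S^\circ$ define $q_v\in\mathbb R^n$, and define a set of self-consistent decoders, by
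$$q_v(i)=c_i\,v^{Nw_i},\qquad C(W,N,c)=\Big\{v\in S^\circ:\ \sum_i q_v(i)\,w_i=v\Big\}. \tag{5}$$
Summing coordinates shows that $\sum_i q_v(i)=1$ for $v\in C(W,N,c)$.

**Lemma 1.** *There is a relatively closed null set $E_{n,m}\subset(S^\circ)^n$ such that, for every $W\notin E_{n,m}$ and all $N$ and $c$, the family*
$$\big(q_v,H(v)\big)\in\mathbb R^{n+1},\qquad v\in C(W,N,c),$$
*is linearly independent.*

*Proof.* Call a set or map *definable* if it is described by a first-order formula over $\mathbb R$ that uses real constants, $+$, $\cdot$, $<$ and $\exp$. Definable subsets of $\mathbb R$ are finite unions of points and intervals (Wilkie, 1996). We use three further facts. The first two are in van den Dries (1998, Chapters 3, 4 and 6), and the third is in van den Dries and Miller (1994).

- **(O1)** A definable subset of $\mathbb R^d$ with empty interior has a closure of Lebesgue measure zero.
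- **(O2)** A definable family of non-empty sets admits a definable selection.
- **(O3)** A definable map on an open set is real-analytic outside a closed definable subset with empty interior.

Identify $(S^\circ)^n$ with an open subset of $\mathbb R^{n(m-1)}$. Let $A_k$ be the set of $W$ for which there are $N$, $c$ and distinct $v_1,\dots,v_k\in C(W,N,c)$ whose vectors $(q_{v_t},H(v_t))$ are *minimally* linearly dependent. This set is definable.

Every dependent family of non-zero vectors in $\mathbb R^{n+1}$ has a minimally dependent subfamily with $2\le k\le n+2$ members. By (O1), it suffices to show that each such $A_k$ has empty interior. We then let $E_{n,m}$ be the union of their closures and of the set of matrices with two equal rows.

Suppose that $A_k$ has non-empty interior. By (O2) and (O3), the witnesses $N,c,v_1,\dots,v_k$ can be chosen as differentiable functions of $W$ on some open set. Fix a point of that set and write $q_t=q_{v_t}$. By minimality, there are numbers $\nu_t$, all non-zero, such that
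$$\sum_t\nu_tq_t=0,\qquad\sum_t\nu_tH(v_t)=0. \tag{6}$$

*Step 1: varying the channel gives further relations.* Differentiate the identity $\sum_i q_t(i)=1$ in a direction $\dot W$ whose rows sum to zero. This gives
$$0=\sum_i q_t(i)\left[\frac{\dot c_i}{c_i}+\dot N\langle w_i,\log v_t\rangle+N\langle\dot w_i,\log v_t\rangle+N\Big\langle w_i,\frac{\dot v_t}{v_t}\Big\rangle\right].$$
By (5), the second term sums to $-\dot NH(v_t)$, and the fourth sums to $N\sum_y\dot v_t(y)=0$.

Multiply by $\nu_t$ and sum over $t$. By (6), the terms containing $\dot c$ and $\dot N$ cancel. Hence
$$\sum_i\Big\langle\dot w_i,\ \sum_t\nu_tq_t(i)\log v_t\Big\rangle=0 .$$
Put $\ell_t(y)=\log\big(v_t(y)/v_t(m)\big)$. Choose one row of $\dot W$ equal to $e_y-e_m$ and the others zero. Doing so for each row in turn yields
$$\sum_t\nu_t\,\ell_t(y)\,q_t=0\qquad\text{for every }y. \tag{7}$$

*Step 2: the vectors $\ell_t$ lie on a line.* The vectors $(q_t,H(v_t))$ have rank $k-1$, so
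$$\operatorname{rank}(q_1,\dots,q_k)\ge k-2. \tag{8}$$
Since no $\nu_t$ vanishes, the space
$$M=\Big\{f\in\mathbb R^k:\ \sum_t\nu_tf_tq_t=0\Big\}$$
has dimension at most two. By (6) and (7), it contains the constant vector $\mathbf 1$ and each vector $(\ell_t(y))_{t\le k}$.

The vector $\ell_t$ determines $v_t$, and the $v_t$ are distinct. So $(\ell_t(y))_{t\le k}$ is non-constant for some $y$. Call this vector $s$. Then $M=\operatorname{span}\{\mathbf 1,s\}$, and there are $a,b\in\mathbb R^m$ with
$$\ell_t=a+s_tb\qquad\text{for all }t.$$
In particular, $s_1,\dots,s_k$ are distinct.

*Step 3: counting zeros.* With $z_i=N\langle w_i,b\rangle$, we now have
$$q_t(i)=\big(c_ie^{N\langle w_i,a\rangle}\big)\,v_t(m)^N\,e^{s_tz_i}. \tag{9}$$
Let $d$ be the number of distinct values among $z_1,\dots,z_n$. By (9), the $q_t$ have rank at most $d$. Together with (8), this gives $k\le d+2$.

If $d=1$, the probability vectors $q_t$ are proportional and hence equal. By (5) the $v_t$ are then equal, which is false. So $d\ge2$.

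Consider the exponential sum
$$\Psi(z)=\sum_{t=1}^k\nu_t\,v_t(m)^Ne^{s_tz}.$$
By (9), $\mathbf 1\in M$ gives $\Psi(z_i)=0$ for all $i$, and $s\in M$ gives $\Psi'(z_i)=0$ for all $i$. Thus $\Psi$ has at least $2d$ real zeros, counted with multiplicity.

A sum of $k$ exponentials with distinct real exponents and non-zero real coefficients has at most $k-1$ such zeros. This follows by induction: divide by one exponential, differentiate, and apply Rolle's theorem. Therefore
$$2d\le k-1\le d+1,$$
which contradicts $d\ge2$. ∎

### D.2 Uniqueness at each level

At level $0$, the representation is independent of $X$ and thus equivalent to a constant. Let $0<r<r_{\max}$, and put $\beta=F'(r)>0$ and $N=1/\beta$. Every representation that is optimal at level $r$ maximizes $\mathcal L_{\mathrm{IB}}(\cdot\,;\beta)$. By Proposition 2, it suffices to show that all of them have the same $\mu_T$.

*Case (D).* Put $c_i=p_ie^{NH(w_i)}/Z(w_i)$, which does not depend on $T$. Equation (1) becomes
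$$P(w_X=w_i,\ V_T\in dv)=q_v(i)\,\mu_T(dv). \tag{10}$$
Thus $q_v$ is the conditional law of $w_X$ given $V_T=v$. Since $\mathbb E[w_X\mid V_T]=V_T$, the measure $\mu_T$ is carried by $C=C(W,N,c)$. By Lemma 1, $|C|\le n+1$. Moreover,
$$\sum_{v\in C}\mu_T(v)\,\big(q_v,H(v)\big)=\big(p,\ H(Y)-F(r)\big).$$
The right side does not depend on $T$. The linear independence in Lemma 1 therefore determines $\mu_T$.

*Case (C).* Let $T$ and $T'$ be any two maximizers of $\mathcal L_{\mathrm{IB}}(\cdot\,;\beta)$, and put $\sigma=\mu_T-\mu_{T'}$. Integrating (1) over $v$ shows that
$$\Phi(w)=\int v^{Nw}\,\sigma(dv)$$
vanishes $\pi$-almost everywhere.

On the tube $\{w\in\mathbb C^m:\sum_y w(y)=1,\ \operatorname{Re}w\in S^\circ\}$, the integrand is holomorphic and has modulus at most one. Hence $\Phi$ is holomorphic there. By (C) it vanishes on $S^\circ$, and therefore on the whole tube.

Fix $w^0\in S^\circ$, and evaluate $\Phi$ at $w^0+\mathrm i(\xi_1,\dots,\xi_{m-1},-\sum_y\xi_y)$ for $\xi\in\mathbb R^{m-1}$. The result is the Fourier transform of the image of the finite signed measure $v^{Nw^0}\sigma(dv)$ under
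$$v\mapsto\big(N\log(v(y)/v(m))\big)_{y<m}.$$
This map is a homeomorphism from $S^\circ$ onto $\mathbb R^{m-1}$. Since $v^{Nw^0}>0$, we conclude that $\sigma=0$.

### D.3 Maximizers and multipliers

Put $\psi(r)=F(r)-\beta_uu(r)$. This function is continuous, strictly concave, and tends to $-\infty$. It therefore has a unique maximizer $r(\beta_u)$. If $r_{\max}<\infty$, Proposition 3 makes the left derivative of $\psi$ at $r_{\max}$ negative. So $r(\beta_u)<r_{\max}$.

We have $\mathcal L_{\mathrm{IB},u}(T;\beta_u)\le\psi(I(X;T))$, with equality at finite levels exactly for optimal representations. This proves statement 1.

For $0<r<r_{\max}$, we have $r(\beta_u)=r$ if and only if $F'(r)/\beta_u$ is a subgradient of $u$ at $r$. Both $F'(r)$ and these subgradients are positive, so every such level occurs.

If $u$ is differentiable, the condition reads $\beta_u=F'(r)/u'(r)$. By Proposition 3, this is a continuous, strictly decreasing bijection from $(0,r_{\max})$ onto $(0,\beta_{u,\max})$. The map $\beta_u\mapsto\gamma_{T_{r(\beta_u)}}$ is continuous by statement 3, proved next. Its inverse is continuous because $r=F^{-1}(J(\gamma_{T_r}))$. This proves statement 2.

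### D.4 Stability

Let $r=r(\beta_u)$. We first show that the optimal values of the perturbed problems have lower limit at least $\psi(r)$. If $r=0$, the constant representation shows this.

Otherwise, let $\mu=\mu_{T_r}$, $N=1/F'(r)$ and $\rho(w,v)=K_N(w,v)/Z_\mu(w)$. By Appendix B, $\rho$ is bounded, and it is continuous in $w\in S$ for each $v\in S^\circ$. Let $U_j$ be the output of the encoder $\rho(w_{X_j},v)\,\mu(dv)$, and put
$$a_j(v)=\int\rho(w,v)\,\pi_j(dw),\qquad b_{j,y}(v)=\int w(y)\rho(w,v)\,\pi_j(dw).$$
Then
$$I(X_j;U_j)=\int\Big[\int\rho\log\rho\,d\pi_j-a_j\log a_j\Big]d\mu,$$
$$H(Y_j\mid U_j)=\int\Big[a_j\log a_j-\sum_y b_{j,y}\log b_{j,y}\Big]d\mu .$$
The integrands are uniformly bounded, and they converge pointwise by weak convergence. Also $H(Y_j)\to H(Y)$. Hence $I(X_j;U_j)\to r$ and $I(U_j;Y_j)\to F(r)$, which proves the claim.

Now take any subsequence along which $\gamma_{T^{(j)}}\to\gamma\in\Gamma$ and $I(X_j;T^{(j)})\to\bar r\in[0,\infty]$. The first marginal of $\gamma$ is $\pi$. By (2) and lower semicontinuity, $R(\gamma)\le\bar r$. The claim and (3) then give
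$$\psi(r)\le J(\gamma)-\beta_uu(\bar r)\le J(\gamma)-\beta_uu(R(\gamma))\le\psi(r).$$
So $\gamma$ defines a maximizer, and $\bar r=R(\gamma)$. By statement 1, $\gamma=\gamma_{T_r}$ and $\bar r=r$. Compactness gives convergence of the whole sequence.

Finally, (2) and lower semicontinuity give $\liminf_j I(X_j;V_{T^{(j)}})\ge r$. The chain rule then yields $I(X_j;T^{(j)}\mid V_{T^{(j)}})\to0$. ∎

## E Proof of Proposition 4

If $X$ takes $n$ values, then $(S^\circ)^n\setminus E_{n,m}$ is open and dense in $S^n$.

Otherwise, $X$ has events of arbitrarily small positive probability. Let $B$ range over a countable base of non-empty open subsets of $S^\circ$, and let $j$ range over the positive integers. Consider the conditions
$$P(w_X\in B)>0,\qquad P(w_X\notin S^\circ)<1/j .$$
Each defines an open set of channels, by the portmanteau theorem. The first set is dense because a channel can be changed on an event of small positive probability. The second is dense because a channel can be mixed slightly with the uniform distribution.

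By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. Its channels are positive and their laws $\pi$ have full support, which implies (C). ∎

## F Proof of Proposition 5

Statement 1 was shown in Appendix D.2.

For statement 2, let $\mu=\mu_{T_r}$. Suppose that $\sum_v\nu_vq_v=0$ for some non-zero $\nu$ carried by the support of $\mu$. Then $\sum_v\nu_v=0$, and Lemma 1 gives $\sum_v\nu_vH(v)\ne0$.

For small $\varepsilon>0$, the measures $\mu^\pm=\mu\pm\varepsilon\nu$ are probability measures. Substituted into (10), they give elements of $\Gamma$ with first marginal $\pi$ and
$$R=\sum_v\mu^\pm(v)D(q_v\|p),\qquad J=H(Y)-\sum_v\mu^\pm(v)H(v).$$
These are two distinct achievable points with midpoint $(r,F(r))$. Neither lies above the tangent to $F$ at $r$, so both lie on it. Hence $F$ is affine near $r$.

For statement 3, note that $F$ is definable, since $n+1$ symbols suffice. By uniqueness, the number of atoms of $\mu_{T_r}$ is a definable function of $r$. So are their positions and masses, once the atoms are ordered lexicographically. Now apply (O3), together with the fact that a definable subset of $\mathbb R$ with empty interior is finite.

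Under (C), Appendix D.2 shows that $\mathcal L_{\mathrm{IB}}(\cdot\,;F'(r))$ has only one maximizer for each $0<r<r_{\max}$. So $F$ has no linear piece of positive slope. ∎

## G Proof of Theorem 3

Let $n\ge3$ and $0<\theta<1$, and let $\omega$ be the uniform distribution on $n$ letters. The *Hamming pair* has $X\sim\omega$ and $w_i=\theta e_i+(1-\theta)\omega$. Put
$$g(s)=D\big(se_1+(1-s)\omega\,\|\,\omega\big),\qquad 0\le s\le1,$$
and define $\varphi$ on $[0,\log n]$ by $\varphi(g(s))=g(\theta s)$. Benger et al. (2023, Theorems 2–4) prove the following facts.

- The IB curve $F$ is the upper concave envelope of $\varphi$.
- There is a smallest $R_c>0$ with $\varphi(R_c)=F(R_c)$, and $F$ is linear on $[0,R_c]$.
- For $0<r<R_c$, every representation attaining $F(r)$ has at least $n+1$ symbols.

*Step 1: making $R_c>b$.* We have $g(0)=g'(0)=0$ and
$$g''(s)=\frac{n-1}{(1+(n-1)s)(1-s)}.$$
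Hence $g'(s)\ge\log(1+(n-1)s)$ and $g(s)\ge\frac s2\log\big(1+(n-1)s/2\big)$.

Choose $n$ so large that $\Lambda=\log(1+(n-1)/16)$ exceeds both $16b$ and $\frac12\log n$. Concavity of the logarithm gives $g(s)\ge4\Lambda s^2$ for $s\le1/8$. In particular,
$$g(1/8)>b,\qquad g(s)\ge2s^2\log n\quad\text{for }s\le1/8 .$$

Next choose $\theta$ so small that $\max_{[0,\theta]}g''<2\min_{[0,\theta]}g''$. Then $g(\theta s)<2s^2g(\theta)$ for $0<s\le1$. For $r=g(s)$ with $0<s\le1/8$, it follows that
$$\frac{\varphi(r)}r<\frac{g(\theta)}{\log n}=\frac{F(\log n)}{\log n}\le\frac{F(r)}r .$$
Thus $R_c>b$.

*Step 2: perturbing the pair.* Let $F_n$ be defined like $F$, using only encoders with $n$ output symbols. For the Hamming pair, $F_n<F$ on $[a,b]$.

Regard both as functions of the joint distribution and of $r>0$. By compactness of the set of encoders, $F_n$ is upper semicontinuous. The function $F$ is lower semicontinuous. To see this, take a finite-alphabet encoder attaining $F(r-\delta)\ge F(r)-\delta$, which exists by Witsenhausen and Wyner (1975). It remains feasible under small perturbations, and its value changes continuously.

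Since $[a,b]$ is compact, $F_n<F$ holds on $[a,b]$ throughout a neighbourhood of the Hamming pair. Restrict to positive distributions and remove those whose channel lies in $E_{n,n}$. This leaves a non-empty open set $\mathcal O$ of regular pairs.

Fix a pair in $\mathcal O$ and a level $r\in[a,b]$. If $r\ge r_{\max}$, a representation attaining $F(r)$ has $V_T=w_X$, which takes $n$ values. This contradicts $F_n(r)<F(r)$, so $r<r_{\max}$. By Proposition 5(2), the same strict inequality forces $F$ to be affine near $r$. As $r$ was arbitrary, $F$ is affine on $[a,b]$, and its slope is positive. This proves statement 1.

*Step 3: functions that are not strictly convex.* If $u$ is continuous and not strictly convex, there are $0<a<b$ and $\lambda\in(0,1)$ such that $r=\lambda a+(1-\lambda)b$ satisfies
$$u(r)\ge\lambda u(a)+(1-\lambda)u(b).$$
On the corresponding set $\mathcal O$, the function $\psi=F-\beta_uu$ satisfies $\psi(r)\le\lambda\psi(a)+(1-\lambda)\psi(b)$ for every $\beta_u>0$. Whenever $T_r$ is a maximizer, so are $T_a$ and $T_b$. ∎

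## H Proof of Proposition 6

Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent copies of a Hamming pair with $n=3$. Let $\kappa>0$ be the slope of its curve on $[0,R_c]$. By concavity, this curve lies on or below the line $r\mapsto\kappa r$.

For any representation $T$ of $X=(X_1,X_2)$, the chain rule and data processing give
$$I(T;Y_1,Y_2)\le I(T;Y_1)+I(T,X_1;Y_2)\le\kappa\big[I(X_1;T)+I(X_2;T,X_1)\big]=\kappa\,I(X;T).$$

Fix $0<r<R_c$. An optimal encoder of the Hamming pair at level $r$ attains equality here, whether it is applied to $X_1$ or to $X_2$. The two resulting representations are inequivalent, since only the first is independent of $X_2$. Both maximize $\mathcal L_{\mathrm{IB},u}(\cdot\,;\beta_u)$ when $\kappa/\beta_u$ is a subgradient of $u$ at $r$. ∎
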